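# Scaling Exponents Across Training Horizons: When Low Alignment Stops Buying Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Everett et al. (2024) derive learning rate exponents from the alignment between weights and activations, and find that less alignment admits larger learning rates over a bounded number of steps. We ask whether a network can keep both the low alignment and the larger rate when the horizon grows with the width $n$. Our results concern batch size one without weight decay. For ReLU networks under their idealized SGD, Adam and Adafactor updates, stability for $n^2$ steps forces the Tensor Programs constraints on any data, provided that gradients keep their predicted scale and the final alignment ratios are at least $1/2$. For a layer with i.i.d. inputs trained by sign or normalized descent at rate $\eta$, we bound the change in outputs from below at every horizon. The bound passes from a Frobenius norm, which measures alignment, to a nuclear norm, which has order $\eta n$ for unit-scale inputs. It is sharp in a Gaussian model. For bounded, symmetric, weakly correlated inputs and backpropagated signals of constant size, we prove the $\eta n$ bound for Adam and Adam-atan2 with their actual moving averages. Finally, under idealized parameter scaling, a rate $n^{-c}$ forces long-run alignment at least $1-c$ unless the weights grow superpolynomially. Equality holds in a solvable model, where fitting the learning rate to the measured alignment swaps the "full alignment" and "no alignment" prescriptions forever.

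## 1. Introduction

The learning rate that a wide layer tolerates depends on how strongly its updates act on its inputs. Summing over $n$ coordinates contributes a factor $n$ when the two are aligned and $\sqrt n$ when they are not. Tensor Programs theory (Yang & Hu, 2021; Yang & Littwin, 2023) takes the first case for the updates. Everett et al. (2024) make the exponent a free variable, measure intermediate values in Transformers, and obtain a larger space of stable parameterizations.

Their derivation runs from alignment to learning rate and assumes $O(1)$ steps. They remark that changing the learning rate would in turn change the alignment. They also observe that a worst-case extension to the compute-optimal horizon of order $n^2$ would divide every rate by $n^2$. We ask which pairs of learning rate and alignment can actually be sustained over such a horizon.

Alignment turns out to have a second role. For a normalized gradient step,

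$$\text{change in squared weight norm}=(\text{step})^2-2\,(\text{step})\times(\text{inward pull}),$$

and the inward pull is limited by the alignment between the weights and the current input. A weakly aligned layer is disturbed less by each step, but it also has less ability to undo earlier steps. Over enough steps the two effects cancel.

We first apply this observation to whole networks and obtain the constraints in Table 1. We then isolate one layer and let an adversary choose its backpropagated signal, which covers every loss and every downstream network. Keeping the outputs small becomes a vector balancing problem. Its lower bound gives a horizon-dependent replacement for the alignment exponent. Our main technical result extends the long-run bound to Adam itself, whose preconditioner the adversary can influence. Lastly, we solve the feedback loop between learning rate and alignment in a model with parameter scaling.

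| Layer | No alignment, $T=O(1)$ | Full alignment, $T=O(1)$ | Tensor Programs, $T=O(1)$ | Necessary at $T=n^\tau$ |
|---|---|---|---|---|
| Embedding | $0$ | $0$ | $1-\nu$ | $\min\{1-\nu,\ \tau/2\}$ |
| Hidden | $1/2$ | $1$ | $2-\nu$ | $\min\{2-\nu,\ A_l+\tau/2\}$ |
| Readout | $1/2$ | $1$ | $1$ | $\min\{1,\ A_{L+1}+\tau/2\}$ |

**Table 1. Lower bounds on $a_l+e_l$, where $n^{-a_l-e_l}$ is the step size times the parameter multiplier.** The first three columns are from prior work. The last is Theorem 1, under its hypotheses. Here $A_l$ is the final alignment ratio, $\nu=1/2$ for standard and NTK parameterizations, and $\nu=1$ for muP and mean-field parameterization.

## 2. Background

### 2.1 Parameterizations and Optimizers

We write $\|\cdot\|$ for the root-mean-square (RMS) norm and $|\cdot|$ for the Euclidean or Frobenius norm. The network has input $z_0$, preactivations $h_l=n^{-a_l}W_lz_{l-1}$, activations $z_l=\phi(h_l)$ and logits $f=h_{L+1}$. The depth $L\ge2$ and the input and output dimension $d$ are fixed. Layer $l$ has initialization scale $n^{-b_l}$ and learning rate proportional to $n^{-c_l}$. We put $\nu=a_{L+1}+b_{L+1}\in[1/2,1]$. The predicted gradient scale is $n^{-g_l}$, with $g_l=a_l+\nu$ for $l\le L$ and $g_{L+1}=a_{L+1}$.

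Everett et al. idealize all three optimizer families as steps along the gradient $G_t$:

$$W_t=W_{t-1}-s_t\,G_t/\|G_t\|.\tag{1}$$

The step size is $s_t=\eta\|G_t\|$ for SGD, $s_t=\eta$ for Adam, and $s_t=\eta\|W_{t-1}\|$ for Adafactor, which we also call parameter scaling. Its predicted scale is $n^{-e_l}$, where $e_l$ is $c_l+g_l$, $c_l$ and $c_l+b_l$ respectively.

### 2.2 Stability

A family of runs, one for each width, is *stable up to $T$* if, uniformly over the first $T+1$ forward passes, $\|z_l\|=n^{o(1)}$ for $0\le l\le L$ and $\|h_l\|\le n^{o(1)}$ for $1\le l\le L+1$.

### 2.3 Alignment

The *log alignment ratio* of a matrix $W$ with fan-in $n$ on an input or batch $z$ is

$$A=\log_n\frac{\|Wz\|}{\|W\|\,\|z\|}.$$

It is $1/2$ for random weights and never exceeds $1$. The "no alignment" and "full alignment" columns of Table 1 assign exponents $1/2$ and $1$ to the updates. Both also assume that the initial readout stays unaligned with changes in the features. Tensor Programs theory does not, and this accounts for the terms involving $\nu$.

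## 3. Theoretical Contributions

We first treat whole networks, then a single layer under idealized and actual optimizers, and finally parameter scaling. All proofs are in Appendix A.

### 3.1 Model and Notation

In the single-layer results, multipliers are absorbed into $W\in\mathbb R^{k\times n}$. An *i.i.d. layer* receives identically distributed inputs $z_t$ with second moment $\Sigma=\mathbb Ez_tz_t^\top$. Its gradient is $\delta_tz_t^\top$. For some filtration, $W_0$ is $\mathcal F_0$-measurable, $z_t$ and $\delta_t$ are $\mathcal F_t$-measurable, and $z_t$ is independent of $\mathcal F_{t-1}$. Thus $\delta_t$ may depend arbitrarily on the past and on the current input. We measure outputs on a fresh input by

$$\sigma(X)^2=\mathbb E_z\|Xz\|^2=\operatorname{tr}(X\Sigma X^\top)/k.$$

The *Gaussian model* is one row $w$ with inputs $z\sim\mathcal N(0,\Sigma)$, $\operatorname{tr}\Sigma=n$, and loss $|(w-w_*)\cdot z|$. Its gradient is $\epsilon z$ with $\epsilon=\pm1$. Since $\mathbb E\|z\|^2=1$, we use the update $w_t=w_{t-1}-s_t\epsilon_tz_t$.

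### 3.2 Stability over Long Horizons

Put $Q_1=1-\nu$, $Q_l=2-\nu$ for hidden layers, and $Q_{L+1}=1$. The Tensor Programs constraints are $a_l+e_l\ge Q_l$.

**Theorem 1.** *Let $\phi$ be a ReLU, a leaky ReLU or the identity. Train by (1) at batch size one, on any sequence of examples and any loss, and suppose that the runs are stable up to $T=\lceil n^\tau\rceil$. Fix a layer $l$ and assume:*

1. *With the logit derivative rescaled to unit length, the layer's gradient has RMS norm at least $n^{-g_l-o(1)}$, uniformly over the steps.*
2. *The steps satisfy $(\frac1T\sum_{t\le T}s_t^2)^{1/2}\ge n^{-e_l-o(1)}$.*
3. *In forward pass $T+1$, $\|W_lz_{l-1}\|\ge n^{A_l-o(1)}\|W_l\|\|z_{l-1}\|$.*

*Then*

$$a_l+e_l\ \ge\ \min\{Q_l,\ A_l+\tau/2\}.$$

*In particular, suppose that these assumptions hold in all layers, with $A_1=0$ and $A_l\ge1/2$ for $l\ge2$. If $\tau\ge2$, all the Tensor Programs constraints hold.*

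The value $A_1=0$ is what a ratio of at least $1/2$ means for a layer with constant fan-in. Assumption 2 allows learning rate schedules.

At the compute-optimal horizon, then, these hypotheses leave nothing of the enlarged space. Of the 24 prescriptions in Table 1 of Everett et al., 18 violate the conclusion. The six that remain are muP and mean-field parameterization with full alignment.

A network could escape by shrinking its gradients below the predicted scale. The next result needs no assumption on gradients and shows what this escape requires.

**Corollary 2.** *In Theorem 1, let $d=1$, $l=L$, and let $\phi$ be a leaky ReLU with positive slope. Replace assumption 1 by the assumption that the readout's log alignment ratio never exceeds $A^*$. Then*

$$a_L+e_L\ \ge\ \min\{2-A^*,\ A_L+\tau/2\}.$$

Here less alignment demands a *smaller* learning rate. For example, take standard parameterization with hidden Adam rate $1/n$, and suppose $A_L\ge1/2$ and $\tau>1$. A stable run must then drive the readout ratio arbitrarily close to $1$.

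### 3.3 Maximum Stable Learning Rates at Every Horizon

Consider an i.i.d. layer updated by

$$W_t=W_{t-1}-\eta\,\epsilon_t\,u(z_t)^\top,\qquad\|\epsilon_t\|=1,\tag{2}$$

where $\epsilon_t\in\mathbb R^k$ is $\mathcal F_t$-measurable. When gradient entries are nonzero, sign descent is the case $u(z)=\operatorname{sign}z$, and idealized Adam is the case $u(z)=z/\|z\|$. Let $U=\mathbb Eu(z)u(z)^\top$, and let $\mu_1\ge\dots\ge\mu_n$ be the singular values of $\Sigma^{1/2}U^{1/2}$. Define

$$\Psi_T=\sum_{i\le T}\mu_i+\Big(T\sum_{i>T}\mu_i^2\Big)^{1/2},\qquad H_T^2=\frac1T\sum_{t=1}^T\mathbb E\,\sigma(W_t-W_0)^2.$$

**Theorem 3.** *Suppose that $\Sigma$ and $U$ are finite. For every choice of the $\epsilon_t$ and every $T$,*

$$H_T\ge\eta\Psi_T/17.$$

*For $T\ge n$ we have $\Psi_T\ge\mathbb E[z\cdot u(z)]$. In the Gaussian model with $s_t=\eta$ and $w_0=w_*$, we also have $H_T\le3\eta\Psi_T$ for every $\Sigma$ and $T$.*

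After one step, $\Psi_1$ is within a factor $\sqrt2$ of the Frobenius norm $(\sum_i\mu_i^2)^{1/2}=H_1/\eta$. Its exponent is the alignment exponent of the update. After $n$ steps, $\Psi_T$ is the nuclear norm. For sign descent it is then at least $\sum_j\mathbb E|z_j|$, whatever the correlations between the features.

For example, take the Gaussian model with eigenvalues proportional to $i^{-\alpha}$, where $1/2<\alpha<1$. Then $\Psi_T\asymp n^\alpha\min(T,n)^{1-\alpha}$. The one-step alignment exponent is $\alpha$, and the largest rate that keeps $H_T$ bounded at $T=n^\tau$ has exponent

$$c=\alpha+(1-\alpha)\min(\tau,1).$$

It reaches the full alignment value at $T=n$ and does not change afterwards.

### 3.4 Adam and Adam-atan2

Adam (Kingma & Ba, 2015) gives the adversary more than a sign. The sizes of past signals shape a coordinatewise preconditioner, which might be used to shrink the weights. We show that, under the assumptions below, this cannot improve the exponent.

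Adam acts on rows separately, so take $k=1$. Let $m_t$ and $v_t$ be the bias-corrected moving averages of $g_t=\delta_tz_t$ and its entrywise square. Update $w_t=w_{t-1}-\eta F(m_t,v_t)$, where

$$F(m,v)=\frac m{\sqrt v+\varepsilon}\quad(0\le\varepsilon\le1)\qquad\text{or}\qquad F(m,v)=\operatorname{atan2}(m,\sqrt v).$$

The second rule is the Adam-atan2 of Everett et al. We assume:

- **(A1)** $|z_j|\le1$, and $\mathbb P(|z_j|\le x)\le Dx$ for all $j$ and $x>0$.
- **(A2)** $\mathbb E(\sum_j\psi_j(z_j))^2\le\Lambda\sum_j\mathbb E\psi_j(z_j)^2$ for all odd functions $\psi_j$, where $1\le\Lambda\le n/\log^5n$.
- **(A3)** $0<\delta_0\le|\delta_t|\le1$ at every step.

Assumption (A2) holds, for example, for symmetric independent coordinates. It implies $\|\Sigma\|_{\rm op}\le\Lambda$, so no weight vector has alignment factor of order $n$. This is the situation in which a larger learning rate ought to be available.

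**Theorem 4.** *Fix $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$. For an i.i.d. layer satisfying (A1)–(A3), and all sufficiently large $n$,*

$$\max_{t\le n}\ \big(\mathbb E\,\sigma(w_t-w_0)^2\big)^{1/2}\ \ge\ c_0\,\eta n.$$

*The constant $c_0>0$ and the required width depend only on $\beta_1,\beta_2,D,\delta_0$.*

The theorem covers the default moment parameters, and arbitrarily small $\varepsilon$. For a natural family of features, the correlation restriction can be removed at a logarithmic cost.

**Corollary 5.** *Let $z=\tanh\zeta$, where $\zeta\sim\mathcal N(0,R)$ and $R$ is any correlation matrix. Assume (A3), take $\beta_1,\beta_2$ as above, and use Adam with $\varepsilon=0$ or Adam-atan2. Then the bound of Theorem 4 holds with $c_0\eta n/\log^5n$ on the right.*

When $R=I$, every weight vector has $\sigma(w)\asymp\sqrt n\|w\|$. The no alignment hypothesis is then exactly true at all times. Nevertheless its rate $\eta=n^{-1/2}$ produces outputs of order at least $\sqrt n$ within $n$ steps, whichever signals satisfying (A3) are sent back.

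### 3.5 Parameter Scaling and the Alignment Ratio

For parameter scaling (Shazeer & Stern, 2018), the fixed-step constraint in a hidden layer or standard readout is $c\ge\alpha-1/2$, where $\alpha$ is the alignment exponent. Everett et al. recommend $c=0$. Over long horizons there is also a constraint in the opposite direction.

**Theorem 6.**

*(a) Consider any dense layer with fan-in $n$, at batch size one, updated by (1) with $s_t=\eta\|W_{t-1}\|$ and $0<\eta\le1/2$. Let $A_t$ be its log alignment ratio at step $t$. Then*

$$\frac1T\sum_{t=1}^Tn^{A_t-1}\ \ge\ \frac\eta5-\frac1{2\eta T}\log\frac{\|W_T\|}{\|W_0\|}.$$

*(b) Consider an i.i.d. layer with $\operatorname{tr}\Sigma=n$, updated by $W_t=W_{t-1}-\eta\|W_{t-1}\|\epsilon_tz_t^\top$ with adapted $\epsilon_t$ and $\|\epsilon_t\|=1$. Let $\lambda>0$ be the $\lceil n/2\rceil$-th largest eigenvalue of $\Sigma$. Let $\Pi$ project onto eigenvectors $\lceil n/4\rceil$ through $\lceil n/2\rceil$. If $\eta\ge32/(\lambda\sqrt n)$, then*

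$$\mathbb E\,\sigma(W_t)^2\ge n\lambda\,(1+\eta^2\lambda/8)^t\,\mathbb E\|W_0\Pi\|^2.$$

*(c) In the Gaussian model, let $\Sigma$ have rank $r<n$, and let a deterministic $w_0$ have component $w^\perp\ne0$ in its kernel. If $s_t=\eta\|w_{t-1}\|$ and $0<\eta<\sqrt{8/(\pi r)}$, then $\sup_t\mathbb E\|w_t\|^2<\infty$ and*

$$\limsup_{T\to\infty}\left|\frac{\sum_{t<T}\mathbb E[\|w_t\|\,\sigma(w_t)]}{\sum_{t<T}\mathbb E\|w_t\|^2}-\sqrt{\frac\pi8}\,\eta n\right|\le\frac{\sigma(w_*)}{\|w^\perp\|}.$$

Take $\eta\asymp n^{-c}$. By (a), if the weights grow at most polynomially in $n$ over $T\gg n^{2c}\log n$ steps, the average of $n^{A_t}$ is at least of order $n^{1-c}$. The no alignment rate $c=0$ therefore forces either full alignment or superpolynomial weights, shortly after $\log n$ steps.

By (b), if $\lambda\ge n^{-o(1)}$, every $c<1/2$ makes randomly initialized weights diverge exponentially in mean square. This includes Zipf spectra and spectra with one large spike above a bulk.

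The quotient in (c) is a weighted time average of $n^A=\sigma(w_t)/\|w_t\|$. For fixed rank and $w_*=0$, its exponent is exactly $A=1-c$. We can now run the loop in which one measures $A$ and sets the next exponent to $A-1/2$. On $[0,1/2]$ it is the map

$$c\ \longmapsto\ \tfrac12-c.$$

The no alignment rate produces full alignment, and the full alignment rate produces no alignment. Every orbit has period two, except for the fixed point $c=1/4$, $A=3/4$.

## 4. Related Work

Kalra & Barkeshli (2026) and Shigida et al. (2026) derive learning rates from assumed alignment exponents, following Everett et al. The latter find empirically that exponent $3/4$ transfers well in normalized Transformers. We do not claim that our fixed point explains this. Haas et al. (2025) show that standard parameterization can learn features with diverging logits over finitely many steps, and report that operator-norm alignment depends little on width. Kosson et al. (2025) connect decaying update alignment to large batches and study the role of weight decay. Shehper & Vaswani (2026) express the alignment ratio as a spectral overlap. Our necessary conditions complement these works by holding at growing horizons, whichever alignment develops.

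Tracking the squared weight norm goes back to the perceptron (Novikoff, 1962). It also underlies norm growth in scale-invariant layers (Arora et al., 2019), fluctuation-dissipation relations (Yaida, 2019) and rotational equilibrium (Kosson et al., 2024). Theorems 1 and 6 use this elementary idea, with the inward pull bounded through the logits or the alignment ratio. Xiao et al. (2025) and Lavie et al. (2026) derive learning curves for sign and normalized descent in particular regression models. Our lower bounds allow any loss and downstream network, subject to the stated conditions on the signal.

Quadratic potentials give lower bounds for online vector balancing with uncorrelated coordinates (Bansal et al., 2020; Bansal & Spencer, 2020). Nuclear norms appear in hereditary discrepancy (Matoušek et al., 2020). Theorem 3 adapts these ideas to correlated inputs whose update direction differs from the input. The function spaces used for Theorem 4 are those of Sloan & Woźniakowski (1998).

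## 5. Limitations

Our results concern batch size one. For a batch of $B$ inputs $Z$ and signals $E$, the gradient is $G=EZ^\top/B$. If $\|G\|\ge\rho\|E\|\|Z\|$, the proof of Theorem 6(a) goes through with its right side multiplied by $\rho$. Orthogonal per-example gradients with equal input and signal norms give $\rho=B^{-1/2}$. A fixed batch size then changes no exponent, but a batch comparable to the width can. The experiments of Everett et al. use more tokens per batch than their largest width. Our theorems neither explain nor contradict those sweeps.

We omit weight decay, and we study stability rather than the optimal loss. Normalization layers and cross-entropy can tolerate growth that this notion of stability forbids. Theorems 1 and 6(a) allow evolving features but use idealized updates. Theorem 4 uses actual updates but fixes the input law, and its constant may be small. We prove matching upper bounds only in the Gaussian model.

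## 6. Conclusions and Future Work

In the settings above, low alignment permits a larger learning rate only for a limited number of steps. Beyond that horizon the Tensor Programs constraints return, and under parameter scaling the learning rate itself constrains the alignment. Natural next steps are to extend Theorem 4 to evolving features and to determine the joint dependence on horizon and batch size.

## Appendix A. Theoretical Details

### A.1 Proof of Theorem 1 and Corollary 2

Let the layer have $N$ entries. Let $G_t$ be its gradient for the unit logit derivative $\chi_t$; this rescaling does not change the direction in (1). Since $\phi(x)=\phi'(x)x$, backpropagation gives $\langle G_t,W_{t-1}\rangle=\chi_t\cdot f_t$. Hence

$$\|W_t\|^2=\|W_{t-1}\|^2+s_t^2-2s_t\frac{\chi_t\cdot f_t}{N\|G_t\|}.$$

Put $\gamma=\max_{t\le T}|f_t|/(N\|G_t\|)$ and $\bar s^2=\frac1T\sum_ts_t^2$. Summing and using $\sum_ts_t\le T\bar s$ gives

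$$\|W_T\|^2\ge T\bar s\,(\bar s-2\gamma).$$

We have $N=n^2$ in hidden layers and $N=nd$ otherwise. Stability and assumption 1 therefore give $\gamma\le n^{a_l-Q_l+o(1)}$.

Suppose that $a_l+e_l<Q_l$. Then $\gamma=o(\bar s)$, so $\|W_T\|\ge\bar s\sqrt{T/2}$ for large $n$. By assumption 3, the next preactivation satisfies

$$\|h_l\|\ge n^{-a_l+A_l+\tau/2-e_l-o(1)}.$$

Stability forces $a_l+e_l\ge A_l+\tau/2$. For the last assertion, $\nu\ge1/2$ gives $Q_1\le1/2$ and $Q_l\le3/2$ for $l\ge2$.

For the corollary, put $V=n^{-a_{L+1}}W_{L+1}$ and let $c>0$ bound $\phi'$ from below. Then

$$\|G_t\|\ge c\,n^{-a_L}\|V\|\|z_{L-1}\|,\qquad|f_t|\le n^{A^*}\|V\|\|z_L\|.$$

Thus $\gamma\le n^{a_L-(2-A^*)+o(1)}$, and the same argument applies. ∎

### A.2 A Potential Adapted to the Data

For positive semidefinite $\Sigma,U$ and $\theta>0$, define

$$\Gamma=\Sigma^{1/2}U\Sigma^{1/2},\qquad N=\Gamma^{1/2}+\theta I,\qquad M=\Sigma^{1/2}N^{-1}\Sigma^{1/2}.$$

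The eigenvalues of $\Gamma^{1/2}$ are the singular values $\mu_i$ of $\Sigma^{1/2}U^{1/2}$. Since $N$ commutes with $\Gamma$,

$$M\preceq\Sigma/\theta,\qquad MUM\preceq\Sigma,\qquad\operatorname{tr}(MU)=\sum_i\frac{\mu_i^2}{\mu_i+\theta}.\tag{3}$$

We also write $z=\Sigma^{1/2}\hat z$, where $\hat z$ is defined by the pseudoinverse. Then $\mathbb E\hat z\hat z^\top\preceq I$.

### A.3 Proof of Theorem 3

**Lower bound.** Assume $\Psi=\Psi_T>0$, and take $\theta=\Psi/T$. Define $c_i=1$ for $i\le T$. For $i>T$ define $c_i=\sqrt T\mu_i/(\sum_{j>T}\mu_j^2)^{1/2}$, or zero if that sum vanishes. Then

$$\sum_ic_i\mu_i=\Psi,\qquad\sum_ic_i^2\le2T,\qquad\sum_ic_i^2\mu_i\le2\Psi.$$

The last inequality uses $T\mu_{T+1}\le\sum_{i\le T}\mu_i$. By Cauchy–Schwarz,

$$\Psi^2\le\operatorname{tr}(MU)\sum_ic_i^2(\mu_i+\theta)\le4\Psi\operatorname{tr}(MU).$$

Let $X_t=W_t-W_0$ and $\Phi_t=\operatorname{tr}(X_tMX_t^\top)/k$. Whatever $\epsilon_t$ is,

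$$\Phi_t\ge\Phi_{t-1}+\eta^2u(z_t)^\top Mu(z_t)-2\eta\|X_{t-1}Mu(z_t)\|.$$

By independence and (3), the last norm has conditional expectation at most $\sigma(X_{t-1})$. Summing gives $\mathbb E\Phi_t\ge t\eta^2\Psi/4-2\eta TH_T$ for $t\le T$. Average over $t$ and use $\Phi_t\le\sigma(X_t)^2/\theta$. With $h=H_T/(\eta\Psi)$, this yields $h^2+2h\ge1/8$, so $h\ge1/17$.

**Nuclear norm.** For every $\theta>0$,

$$2\,z\cdot u(z)\le\hat z^\top N\hat z+u(z)^\top Mu(z).$$

Taking expectations and letting $\theta\to0$ gives $\mathbb E[z\cdot u(z)]\le\sum_i\mu_i$.

**Upper bound.** Here $U=\Sigma$, so the $\mu_i$ are the eigenvalues of $\Sigma$. Work in its eigenbasis and put $x=w-w_*$ and $\kappa=\sqrt{2/\pi}$. Gaussian regression gives

$$\mathbb E[\epsilon z\mid x]=\kappa\,\Sigma x/\sigma(x),\tag{4}$$

which we interpret as zero when $\sigma(x)=0$. Define

$$P=\sum_{i\le T}\mu_i,\qquad a^2=\sum_{i\le T}\mu_ix_i^2,\qquad b^2=\sum_{i>T}\mu_ix_i^2.$$

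Let $\bar a^2$ and $\bar b^2$ be the averages of $\mathbb Ea^2$ and $\mathbb Eb^2$ over $t=1,\dots,T$. By (4), each step increases $\mathbb Ex_i^2$ by at most $\eta^2\mu_i$. Hence $\bar b^2\le\eta^2T\sum_{i>T}\mu_i^2$.

For the leading coordinates use $|x+y|^3\le|x|^3+3x|x|y+3|x|y^2+|y|^3$. The conditional increment of $\sum_{i\le T}|x_i|^3$ is at most

$$-\frac{3\kappa\eta}{\sigma(x)}\sum_{i\le T}\mu_i|x_i|^3+3\eta^2\sum_{i\le T}\mu_i|x_i|+2\eta^3P^{3/2}.$$

By Jensen's inequality, the first sum is at least $a^3/\sqrt P$ and the second is at most $a\sqrt P$. Also $a^3/\sigma(x)\ge a^2-ab$. Sum over $T+1$ steps starting from $x=0$ and apply Cauchy–Schwarz to get

$$3\kappa\bar a^2\le3\kappa\bar a\bar b+3\eta P\bar a+4\eta^2P^2.$$

Thus $\bar a\le\bar b+3\eta P$, and $H_T\le\bar a+\bar b\le3\eta\Psi_T$. ∎

### A.4 Proof of Theorem 4

We first truncate Adam's memory. We then factor its update into a part that depends on the signals and a part that depends on the inputs. This lets us apply the potential of A.2 to blocks of steps. Constants $c,C>0$ depend only on $\beta_1,\beta_2,D,\delta_0$.

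**Step 1: Truncation.** Put $p_k=(1-\beta_1)\beta_1^k$ and $q_k=(1-\beta_2)\beta_2^k$. The number $C_0^2=\sum_kp_k^2/q_k$ is finite. By Cauchy–Schwarz, $|m_t|\le C\sqrt{v_t}$ entrywise, so Adam's updates have bounded entries.

Choose an even $\ell=\Theta(\log n)$ with $\beta_2^{\ell/2}\le n^{-4}$. For $t\ge\ell$ define, entrywise,

$$\tilde m_t=\sum_{k<\ell}p_kg_{t-k},\qquad\tilde v_t=\sum_{k<\ell}q_kg_{t-k}^2,\qquad\bar v_t=\sum_{k<\ell}q_kz_{t-k}^2.$$

Then $|\tilde m_t|\le C_0\sqrt{\tilde v_t}$. Let $K_{t,j}$ be the least integer $K\ge1$ with $\bar v_{t,j}\ge q_K$. The event $K_{t,j}>K$, for $K\le\ell$, requires $z_{t-k,j}^2<\beta_2^{K-k}$ for all $k<K$. By (A1),

$$\mathbb P(K_{t,j}>K)\le D^K\beta_2^{K(K+1)/4}.\tag{5}$$

Define $u_{t,j}=F(\tilde m_{t,j},\tilde v_{t,j})\mathbf 1\{K_{t,j}\le\ell/2\}$. On this event $\tilde v_{t,j}\ge c\beta_2^{\ell/2}$. Truncation and bias correction change $m$ by $O(\beta_2^{\ell/2})$ and $v$ by $O(\beta_2^\ell)$. For $|m|\le C\sqrt v$ we have $|\partial_mF|\le v^{-1/2}$ and $|\partial_vF|\le C/v$. So the update changes by $O(\beta_2^{\ell/4})$ on this event. Together with (5), this gives

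$$\mathbb E\big(F(m_{t,j},v_{t,j})-u_{t,j}\big)^2\le Cn^{-4}.$$

Set $x_t=w_\ell-w_0-\eta\sum_{\ell<r\le t}u_r$. Since $\|\Sigma\|_{\rm op}\le n$, the root mean square of $\sigma(x_t-(w_t-w_0))$ is $O(\eta)$ for $\ell\le t\le n$. It therefore suffices to show that

$$H:=\max_{\ell\le t\le n}\big(\mathbb E\sigma(x_t)^2\big)^{1/2}\ge c\eta n.$$

**Step 2: Factorization.** We claim that there is a real Hilbert space in which

$$u_{t,j}=\langle e_t,f_{t,j}\rangle,\qquad|e_t|\le1,\qquad|f_{t,j}|\le(CK_{t,j})^{CK_{t,j}}\mathbf 1\{K_{t,j}\le\ell/2\}.\tag{6}$$

Here $e_t$ is a function of $(\delta_{t-k})_{k<\ell}$ only, and $f_{t,j}$ is a function of $(z_{t-k,j})_{k<\ell}$ only. Neither function depends on $t$.

Fix inputs with $K_{t,j}=K\le\ell/2$, and put

$$\gamma_k=\min(1,\beta_2^{(k-K)/2}),\qquad a_k=\frac{p_kz_{t-k,j}}{\sqrt{\bar v_{t,j}}},\qquad b_k=\frac{q_kz_{t-k,j}^2}{\bar v_{t,j}}.$$

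Then $\sum_kb_k=1$, $b_k\le\gamma_k^2$, $|a_k|\le C_0\gamma_k$ and $\sum_k|a_k|\le C_0$. Writing $d_k=\delta_{t-k}$,

$$u_{t,j}=F_1\Big(\sum_ka_kd_k,\ \sum_kb_kd_k^2\Big),$$

where $F_1$ is $F$ with $\varepsilon$ replaced by $\varepsilon/\sqrt{\bar v_{t,j}}$. By (A3), the argument lies in the rectangle $[-C_0,C_0]\times[\delta_0^2,1]$.

All the possible functions $F_1$ are holomorphic and uniformly bounded on a fixed complex neighborhood of this rectangle. Multiply by a fixed Gevrey cutoff of order two that equals one on the rectangle. The product $F_2$ has compact support, and its derivatives of order $r$ are bounded by $C^{r+1}(r!)^2$. Integration by parts gives $|\widehat{F_2}(\xi)|\le Ce^{-c\sqrt{|\xi|}}$.

Give functions on $[-1,1]$ the squared norm $|f(0)|^2+\gamma_k^{-1}\int|f'|^2$. Point evaluation has squared norm at most $1+\gamma_k$. Let $\mathcal H_K$ be the tensor product of these spaces over $k<\ell$. Evaluation on $\mathcal H_K$ has squared norm at most $\prod_k(1+\gamma_k)\le C2^K$.

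The function $d\mapsto\exp(i\xi_1a_kd+i\xi_2b_kd^2)$ has squared norm at most $1+C|\xi|^2\gamma_k$. Moreover,

$$\prod_k(1+C|\xi|^2\gamma_k)\le(1+C|\xi|^2)^K\,e^{C\log^2(2+|\xi|)}.$$

By Fourier inversion, the function $d\mapsto F_2(\sum a_kd_k,\sum b_kd_k^2)$ has norm in $\mathcal H_K$ at most

$$C\int_{\mathbb R^2}e^{-c\sqrt{|\xi|}}(1+C|\xi|^2)^{K/2}e^{C\log^2(2+|\xi|)}\,d\xi\le(CK)^{CK}.$$

Take the direct sum of the $\mathcal H_K$, multiplying the $K$-th squared norm by $C4^K$. The sum of the evaluations at $d$ then has norm at most one. Let $e_t$ represent this functional. Let $f_{t,j}$ be the function above, placed in summand $K_{t,j}$, or zero if $K_{t,j}>\ell/2$. This proves (6).

By (5), the bound on $|f_{t,j}|$ in (6) has second moment at most $C$. Define $U_{ij}=\mathbb E\langle f_{t,i},f_{t,j}\rangle$, so that $U\succeq0$ and $\operatorname{tr}U\le Cn$. If $y$ is independent of $z_{t-\ell+1},\dots,z_t$, then

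$$\mathbb E(y\cdot u_t)^2\le\mathbb E\Big|\sum_jy_jf_{t,j}\Big|^2=\mathbb E\,y^\top Uy.\tag{7}$$

The signals do not appear on the right. In particular $\mathbb Eu_tu_t^\top\preceq U$.

**Step 3: Updates respond to their own gradients.** For all $s\ge1$ and $t\ge\ell$, we claim that

$$\mathbb E[g_s\cdot u_t]\ge cn\,\mathbf 1\{s=t\}-C\sqrt{n\Lambda}.\tag{8}$$

Let $u_t^-$ and $f_{t,j}^-$ result from replacing $z_s$ by $-z_s$ while holding all signals fixed. This leaves $\tilde v_t$ and $K_{t,j}$ unchanged. We have

$$2g_s\cdot u_t=g_s\cdot(u_t-u_t^-)+\delta_s\Big\langle e_t,\sum_jz_{s,j}(f_{t,j}+f_{t,j}^-)\Big\rangle.$$

On the region $|m|\le C_0\sqrt v$, $v\le1$, we have $\partial_mF\ge c$. So the first term is nonnegative. For $s=t$ it is at least $c\sum_jz_{t,j}^2\mathbf 1\{K_{t,j}\le\ell/2\}$, whose expectation is at least $cn$ by (A1) and (5).

For the second term, condition on all inputs except $z_s$. The $j$-th summand is an odd, Hilbert-valued function of $z_{s,j}$. Applying (A2) in an orthonormal basis shows that the sum has mean squared norm at most $C\Lambda n$. This proves (8).

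**Step 4: Blocks have large increments.** Form $N$ and $M$ from $\Sigma$, $U$ and $\theta=1$. Since $\operatorname{tr}\Sigma\le n$ and $\|\Sigma\|_{\rm op}\le\Lambda$,

$$\operatorname{tr}N\le\sqrt{\operatorname{tr}\Sigma\operatorname{tr}U}+n\le Cn,\qquad|N|\le C\sqrt{n\Lambda},\qquad\operatorname{tr}(MU)\le Cn.$$

Put $\ell'=\lceil\log^{9/4}n\rceil$. Then $\ell^2=o(\ell')$ and $\ell'\sqrt{n\Lambda}=o(n)$. For $a\ge2\ell$ define

$$S=\sum_{a<t\le a+\ell'}u_t,\qquad Y=\sum_{a<s\le a+\ell'}\delta_s\hat z_s.$$

Summing (8) gives $\mathbb E\,Y^\top\Sigma^{1/2}S\ge c\ell'n$. For $r\ne s$, independence gives $\mathbb E|\hat z_r^\top N\hat z_s|\le|N|$. Hence

$$\mathbb E\,Y^\top NY\le\ell'\operatorname{tr}N+\ell'^2|N|\le C\ell'n.$$

By Cauchy–Schwarz,

$$\mathbb E\,S^\top MS\ge\frac{(\mathbb E\,Y^\top\Sigma^{1/2}S)^2}{\mathbb E\,Y^\top NY}\ge c\ell'n.\tag{9}$$

**Step 5: Summation.** Let $\Phi_t=x_t^\top Mx_t$. For $a+\ell'\le n$,

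$$\Phi_{a+\ell'}-\Phi_a=\eta^2S^\top MS-2\eta\sum_{a<t\le a+\ell'}x_a^\top Mu_t.$$

If $t\ge a+\ell$, then (7) and (3) give $\mathbb E|x_a^\top Mu_t|\le H$. For the other, fewer than $\ell$, values of $t$, write $x_a=x_{a-\ell}-\eta\sum_{a-\ell<r\le a}u_r$. The first part is independent of the inputs used by $u_t$. Also $\mathbb E|u_r^\top Mu_t|\le\operatorname{tr}(MU)$. So these terms satisfy $\mathbb E|x_a^\top Mu_t|\le H+C\eta\ell n$.

Combining these bounds with (9) and $\ell^2=o(\ell')$,

$$\mathbb E\Phi_{a+\ell'}-\mathbb E\Phi_a\ge c\eta^2\ell'n-2\eta\ell'H.$$

Sum over consecutive blocks inside $[2\ell,n]$ of total length at least $n/2$. Since $0\le\mathbb E\Phi_t\le H^2$, we obtain $H^2+2\eta nH\ge c\eta^2n^2$. Therefore $H\ge c\eta n$. ∎

### A.5 Proof of Corollary 5

Assumption (A1) holds with an absolute constant. An odd function of $\tanh\zeta_j$ has mean zero. Expand these functions in normalized Hermite polynomials, with coefficient vectors $c_r\in\mathbb R^n$ in degree $r$. Then

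$$\mathbb E\Big(\sum_j\psi_j(z_j)\Big)^2=\sum_{r\ge1}c_r^\top R^{\circ r}c_r\le\|R\|_{\rm op}\sum_r|c_r|^2,$$

because Schur multiplication by a correlation matrix does not increase the operator norm. If $\|R\|_{\rm op}\le n/\log^5n$, Theorem 4 applies.

Otherwise, consider the first update. It is $\pm\eta\operatorname{sign}\zeta_1$, times $1$ or $\pi/4$. Keeping the first Hermite term shows that both $\Sigma$ and the second moment of $\operatorname{sign}\zeta_1$ dominate $cR$. Hence

$$\mathbb E\,\sigma(w_1-w_0)^2\ge c\eta^2\operatorname{tr}R^2\ge c\eta^2n^2/\log^{10}n.\qquad∎$$

### A.6 Proof of Theorem 6

**(a)** For $G=\delta z^\top$, the cosine between $G$ and $W$ is

$$\frac{\delta^\top Wz}{kn\|\delta\|\|z\|\|W\|}\le n^{A-1}.$$

With $y_t=n^{A_t-1}\in[0,1]$, it follows that $\|W_t\|^2\ge(1+\eta^2-2\eta y_t)\|W_{t-1}\|^2$. Concavity in $y$ and $\eta\le1/2$ give

$$\log(1+\eta^2-2\eta y)\ge\log(1+\eta^2)-y\log\frac{1+\eta^2}{(1-\eta)^2}\ge\frac45\eta^2-4\eta y.$$

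Sum over $t$ and rearrange. For a batch as in Section 5, $\langle G,W\rangle=\langle E,WZ\rangle/B$ bounds the cosine by $n^{A-1}/\rho$. Use $y_t=\min(1,n^{A_t-1}/\rho)$ instead.

**(b)** The projection $\Pi$ has rank at least $n/4$, and the eigenvalues on its range lie in $[\lambda,4]$. Thus $\mathbb E|\Pi z|^2\ge n\lambda/4$ and $\mathbb E_z\|W\Pi z\|\le2\sqrt n\|W\|$. The conditional increment of $\|W\Pi\|^2$ is therefore at least

$$\Big(\frac{\eta^2\lambda}4-\frac{4\eta}{\sqrt n}\Big)\|W\|^2\ge\frac{\eta^2\lambda}8\|W\Pi\|^2.$$

Iterate and use $\sigma(W)^2\ge n\lambda\|W\Pi\|^2$.

**(c)** Let $x$ be the projection of $w-w_*$ onto the range of $\Sigma$. The vector $w-x$ is constant in time. Write $s=\eta|w|/\sqrt n$ for the step size and $\Sigma^+$ for the pseudoinverse. By (4), the conditional increments are

$$\mathbb E\,\Delta|x|^2=ns^2-2\kappa s\,\sigma(x),\qquad\mathbb E\,\Delta(x^\top\Sigma^+x)=rs^2-2\kappa s\frac{|x|^2}{\sigma(x)}.\tag{10}$$

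Put $V=|x|^2+(n/r)x^\top\Sigma^+x$. The arithmetic-geometric mean inequality gives

$$\mathbb E\,\Delta V\le2ns^2-4\kappa s\sqrt{n/r}\,|x|=2\eta|w|\Big(\eta|w|-\sqrt{\tfrac8{\pi r}}\,|x|\Big).$$

Since $w-x$ is constant and $\eta<\sqrt{8/(\pi r)}$, the right side is at most $C-cV$, with constants that may depend on all the fixed parameters. So $\sup_t\mathbb EV<\infty$.

Summing the first identity in (10) now gives

$$\sum_{t<T}\mathbb E\big[\eta^2n\|w_t\|^2-2\kappa\eta\|w_t\|\sigma(x_t)\big]=O(1).$$

Also $\|w_t\|\ge\|w^\perp\|>0$. Hence the quotient in the theorem, with $\sigma(x_t)$ in place of $\sigma(w_t)$, converges to $\eta n/(2\kappa)=\sqrt{\pi/8}\,\eta n$. Finally, $|\sigma(w_t)-\sigma(x_t)|\le\sigma(w_*)$ and $\|w_t\|\le\|w_t\|^2/\|w^\perp\|$, which gives the stated error. ∎
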